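# Curve Registration for Folded Records: Minimax Rates for a Brownian Mean Function

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Bhaumik, Srivastava and Sengupta studied consistent estimation of an increasing time transformation between two noisy records of one function. We ask how far monotonicity can be given up, as it must be when an ice core is folded. The common function is a typical Brownian path, and the transformation ranges over a ball of $\gamma$-Hölder maps with fixed end points. Put $\gamma_*=(\sqrt{17}-1)/4\approx0.781$. For $\gamma<\gamma_*$, identifiability fails. For $\gamma_*<\gamma\le1$, over sub-Gaussian errors that may be dependent, the minimax rate is $n^{-(\gamma-\gamma_*)/(\gamma+1)}$ up to logarithms, whether or not the common function is known. For Lipschitz maps this is $n^{-(5-\sqrt{17})/8}$, whereas nearly $n^{-1/2}$ is attainable for monotone ones. For independent Gaussian errors the same upper bound holds, and we prove the smaller lower bound $n^{-2(\gamma-\gamma_*)/(2\gamma+1)}$, again up to logarithms.

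## 1. Introduction

Two records of a climate variable rarely share a time scale. Bhaumik et al. (2015, 2017) describe them as noisy samples from $m$ and $m\circ g_0$, and estimate the time transformation $g_0$ by kernel matching. Their consistency argument rests on an identifiability result, Theorem 3.1 of the 2015 paper. If $m$ has finite level sets, then two continuous increasing transformations that agree at one point and give the same mean curve must coincide. The proof counts visits to a level, and depends on monotonicity.

Ice cores, their motivating example, need not respect monotonicity. The deepest part of the NEEM core from Greenland is folded, and its chronology was rebuilt by matching it to other records (NEEM community members, 2013). It is therefore natural to ask what survives when $g_0$ may turn back.

For a simple mean function, identifiability is lost at once. If $m(t)=|t-1/2|$, a fold to the left of $1/2$ cannot be told from its mirror image. Sharp features at every scale offer a way out, because imitating one stretch of such a function by moving along another takes a great deal of backtracking. We measure this effect when $m$ is a Brownian path, a case that the finite level set condition excludes.

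Finding $g_1\ne g_2$ with $m\circ g_1=m\circ g_2$ is the mountain climbing problem (Whittaker, 1966). For Brownian mountains, exact solutions are curves in a level set of additive Brownian motion, and Dalang & Mountford (2001) constructed such a curve. The closest work to ours is Pete (2008). He proved that, in the random walk analogue, the expected length of a contour grows as its diameter to the power $(\sqrt{17}+1)/4$. This exponent, which is $1/\gamma_*$, is his discovery. Burdzy (1993) studied the recovery of two independent Brownian motions from their composition. In the registration literature, Chakraborty & Panaretos (2017) treat identifiability for increasing transformations, and Arias-Castro & Zheng (2020) obtain rates for shifts of a known, possibly non-smooth, template.

These results do not give a rate for folded records. Noise forces us to consider climbers whose heights agree only approximately, and who may therefore find short cuts. We need a bound that holds almost surely, for all such climbers and all starting points. We prove one, and show that it is sharp up to logarithms: for $\gamma$-Hölder transformations with $\gamma_*<\gamma\le1$, a mismatch $\delta$ between mean curves can hide a dating error of order $\delta^{2(1-\gamma_*/\gamma)}$, and no more.

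Section 2 gives the model and an estimator. Section 3 states the results, and Section 4 discusses their limits. The proofs are in the Appendix.

## 2. Model and Methodology

We observe $(t_i,Y_i)$ and $(s_j,Y_j')$, where

$$Y_i=m(t_i)+e_i\quad(i\le n_1),\qquad Y'_j=m(g_0(s_j))+e'_j\quad(j\le n_2),\tag{1}$$

and $n=n_1+n_2$. Fix $0<\gamma\le1$ and $A>1$. The transformation $g_0$ belongs to

$$\mathbb G=\{g:[0,1]\to[0,1]\ :\ g(0)=0,\ g(1)=1,\ |g(s)-g(s')|\le A|s-s'|^\gamma\}.$$

This class is compact in the supremum norm $\|\cdot\|$. Its members need not be monotone.

Let $\hat m$ be the regressogram (the function of bin averages) of the first data set on $\lceil n^{1/2}\rceil$ equal bins. Let $\hat H$ be that of the second on $\lceil n^{1/(1+\gamma)}\rceil$ equal bins. Empty bins get the value zero. With $\mathbb G_n\subset\mathbb G$ a finite $1/n$-net, define

$$\hat g_n\in\arg\min_{g\in\mathbb G_n}\|\hat m\circ g-\hat H\|.\tag{2}$$

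This estimator uses no knowledge of $m$ or of the error distribution.

## 3. Consistency and rates of convergence

**Assumption 1.** The function $m$ is a path of standard Brownian motion.

Every theorem below holds for almost every such path. The path is then held fixed, and probabilities refer to the time points and errors. Put

$$\gamma_*=\frac{\sqrt{17}-1}{4},\qquad\kappa=2\Big(1-\frac{\gamma_*}{\gamma}\Big).$$

In the manner of Donoho & Liu (1991), we begin with the modulus

$$\omega(\delta)=\sup\{\|g_1-g_2\|:\ g_1,g_2\in\mathbb G,\ \|m\circ g_1-m\circ g_2\|\le\delta\}.$$

**Theorem 3.1.** *Let Assumption 1 hold and $\gamma>\gamma_*$. For all small $\delta>0$,*
$$\omega(\delta)\le\delta^\kappa\log^6(1/\delta).$$
*In particular, $m\circ g$ determines $g$ within $\mathbb G$. For non-decreasing pairs the bound improves to $\delta^2\log^{22}(1/\delta)$.*

The end point conditions enter this proof only by making $g_1$ and $g_2$ agree somewhere, as Bhaumik et al. (2015) also require. Neither the threshold nor the exponent $\kappa$ can be improved.

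**Theorem 3.2.** *Let Assumption 1 hold.*

*(a) If $\gamma<\gamma_*$, there are distinct $g_1,g_2\in\mathbb G$ with $m\circ g_1=m\circ g_2$.*

*(b) If $\gamma>\gamma_*$, then $\omega(\delta)\ge\delta^\kappa\log^{-6}(1/\delta)$ for all small $\delta>0$.*

In case (a) no estimator is consistent throughout $\mathbb G$, even with $m$ known and no noise. To obtain rates in case (b), we specify the sampling.

**Assumption 2.** The $t_i$ and the $s_j$ are independent random samples from fixed densities on $[0,1]$ that are bounded above and away from zero, and $n_1/n\to\xi\in(0,1)$.

**Assumption 3.** Given the time points, the vector $e$ of all errors satisfies $E\exp\langle\lambda,e\rangle\le\exp(\sigma^2|\lambda|^2/2)$ for all $\lambda\in\mathbb R^n$, where $\sigma>0$ is fixed.

Write $\mathcal E$ for the set of these conditional error laws. It contains the law of independent $N(0,\sigma^2)$ errors, and it allows dependence.

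**Theorem 3.3.** *Under Assumptions 1–3, for $\gamma>\gamma_*$,*
$$\sup_{g_0\in\mathbb G}\ \sup_{\mathcal E}\ P\Big\{\|\hat g_n-g_0\|>n^{-\frac{\gamma-\gamma_*}{\gamma+1}}(\log n)^7\Big\}\to0.$$
*If $\mathbb G$ is replaced by its non-decreasing members, here and in (2), the bound improves to $n^{-\gamma/(\gamma+1)}(\log n)^{24}$.*

Our main lower bound shows that the first of these rates is optimal, even for the weaker $L^1$ loss.

**Theorem 3.4.** *Let Assumptions 1–3 hold and $\gamma>\gamma_*$. Let $\tilde g_n$ be any estimators, which may depend on $m$.*

*(a) We have*
$$\liminf_{n\to\infty}\ \sup_{g_0\in\mathbb G}\ \sup_{\mathcal E}\ P\Big\{\int_0^1|\tilde g_n-g_0|\ge n^{-\frac{\gamma-\gamma_*}{\gamma+1}}(\log n)^{-6}\Big\}\ge\frac12.$$

*(b) For independent $N(0,\sigma^2)$ errors, the same holds without the supremum over $\mathcal E$, with the exponent $\frac{\gamma-\gamma_*}{\gamma+1}$ replaced by $\frac{2(\gamma-\gamma_*)}{2\gamma+1}$.*

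## 4. Discussion

For a Brownian mean function, monotonicity can be dropped when $\gamma>\gamma_*$, but the price is high. For Lipschitz transformations, an error of nearly $n^{-1/2}$ becomes $n^{-(5-\sqrt{17})/8}\approx n^{-0.110}$. The lower bounds apply to every method, including kernel matching. They are worst-case statements: the least favourable transformations depend on $m$ and have many folds.

The matching bound in Theorem 3.4(a) uses dependent errors, although their covariance matrix is within $o(1)$ of a multiple of the identity in operator norm. For independent Gaussian errors we have not found the exact exponent. In the Lipschitz case the bounds place it between $(5-\sqrt{17})/8\approx0.110$ and $(5-\sqrt{17})/6\approx0.146$. We have not treated the boundary value $\gamma=\gamma_*$, or decided whether kernel matching attains the rate of (2).

## Appendix: Proof of theoretical results

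Put $q=(1+\sqrt{17})/2\approx2.56$ and $p=1/\gamma$. Then
$$q^2=q+4,\qquad\gamma_*=2/q,\qquad\kappa=2-4p/q<1/2.$$
A number is *dyadic* if it equals $2^{-j}$ for an integer $j\ge1$. We write $L=\log(1/\varepsilon)$. Constants $c,C>0$ are absolute in the lemmas. Elsewhere they may depend on $m$ and the fixed parameters. We extend $m$ to a two-sided Brownian path.

Almost surely, on every subinterval of $[0,1]$, with $x$ denoting its length,

- **(P1)** the oscillation of $m$ is at most $C\{x\log(2/x)\}^{1/2}$;
- **(P2)** $m$ has both a positive and a negative increment of size at least $c\{x/\log(2/x)\}^{1/2}$.

The first is Lévy's modulus of continuity. For the second, divide each interval $[i2^{-j},(i+1)2^{-j}]$ into $10j$ equal parts. The probability that no increment over these parts exceeds its standard deviation is $\Phi(1)^{10j}<4^{-j}$. Now use symmetry and the Borel–Cantelli lemma.

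Given continuous functions $X_1,X_2$, an *$\varepsilon$-path* is a continuous pair $(g_1,g_2)$ with $|X_1\circ g_1-X_2\circ g_2|\le\varepsilon$. It *makes $S$ steps* if there are $S$ non-overlapping time intervals over each of which $X_1\circ g_1$ changes by $\varepsilon$.

**Proof of Theorem 3.1.** Let $\varepsilon$ be small and dyadic. Take $u_1,u_2\in\varepsilon^3\mathbb Z\cap[0,1]$ with $D=|u_1-u_2|\ge\varepsilon^2L^5$. The processes
$$X_i(u)=m(u_i+u)-m(u_i),\qquad|u|\le D/2,$$
are independent two-sided Brownian motions. Extend them independently to $\mathbb R$. Apply Lemma A.3, proved below, with tolerance $3\varepsilon$, $w=D^{1/2}L^{-2}\ge\varepsilon L^{1/2}$ and $k=\lceil7L/c_0\rceil$. Its conclusion fails with probability at most $2\varepsilon^7$, and there are $O(\varepsilon^{-6})$ pairs. So almost surely it holds for all pairs and all small dyadic $\varepsilon$.

Suppose $\|m\circ g_1-m\circ g_2\|\le\varepsilon$ and $\Delta=|g_1(s)-g_2(s)|\ge2\varepsilon^2L^5$ for some $s$. Let $u_i$ be the grid point nearest to $g_i(s)$, so that $D\ge\Delta/2$. Run time from $s$ towards $0$, and stop when some $|g_i-u_i|$ first equals $D/2$. This happens because $g_1(0)=g_2(0)$.

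By (P1), $|m(u_1)-m(u_2)|\le2\varepsilon$. Hence $(g_1-u_1,g_2-u_2)$ is a $3\varepsilon$-path, and by (P1) again it meets the starting condition of Lemma A.3. One coordinate sweeps an interval of length at least $D/4$. By (P2), the corresponding $|X_i|$ reaches $c(D/L)^{1/2}$, which exceeds $(k+1)w$ for small $\varepsilon$. The path therefore makes at least $c(w/\varepsilon)^q$ steps.

By (P1), each step moves $g_1$ by at least $c\varepsilon^2/L$, and so takes time at least $c(\varepsilon^2/L)^p$. Thus $(w/\varepsilon)^q\le C(L/\varepsilon^2)^p$. Since $2p<q$,
$$\Delta\le2w^2L^4\le C\varepsilon^\kappa L^5.$$

If $g_1$ is monotone, the steps use non-overlapping parts of an interval of length $D$. Then $(w/\varepsilon)^q\le CDL/\varepsilon^2=C(w/\varepsilon)^2L^5$. This gives $\Delta\le C\varepsilon^2L^{4+10/(q-2)}$, and $4+10/(q-2)<22$.

Both bounds are trivial when $\Delta<2\varepsilon^2L^5$. Taking $\varepsilon\in[\delta,2\delta)$ completes the proof. $\square$

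The three lemmas use the following construction. For a single path it is the decomposition into extrema of Neveu & Pitman (1989), or the renormalization of Le Doussal et al. (1999) run from coarse to fine scales.

A *slope* of a continuous function $X$ is a compact interval on which the minimum is attained only at one end, the *foot*, and the maximum only at the other, the *summit*. Slopes are always read from foot to summit. The *height* is the length of the range. A *fall* is a pair of points, $u$ before $v$, with $X(u)>X(v)$. Its range is $[X(v),X(u)]$, and its size is the length of that range.

Suppose a subinterval $[y,y']$ of the range is longer than every fall. Then the part from the last visit to $y$ to the first visit to $y'$ is a slope, the *passage* through $[y,y']$. If the largest fall $(u,v)$ is unique and has range $[x-r,x]$, then $u$ is the first visit to $x$ and $v$ is the last visit to $x-r$. These two points cut the slope into three slopes, the middle one being read backwards.

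A *box* is a product $I_1\times I_2$ of slopes of $X_1$ and $X_2$ with the same range. Its two *corners* are the pair of feet and the pair of summits. Let $Q_h$ be the law of a three-dimensional Bessel process run from $0$ until it hits $h$. A *Brownian box* of height $h$ has independent sides with law $Q_h$, up to translation.

Start with such a box, and let a scale $r$ decrease from $h$. A box with range $[y,y']$ is *cut* when $r$ reaches the size of the largest fall on its two sides. If that fall has range $[x-r,x]$, the box is replaced by children $R^-,R^0,R^+$ with ranges
$$[y,x],\qquad[x-r,x],\qquad[x-r,y'].$$
On the side containing the fall we use its three parts. On the other side we use the passages through these ranges. The children lie in the parent and are joined at corners. So the boxes at each scale form a chain between the two original corners.

At scale $r$, give a box of height $\ell$ the *weight* $r^q\{1+q(\ell/r-1)\}$. Let $N_r$ be the number of boxes and $M_r$ their total weight.

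**Lemma A.1.** *The construction is almost surely well defined, and boxes at scale $r$ have height at least $r$. There is a filtration, indexed by decreasing $r$ and recording the ranges of the boxes, for which the following hold.*

*(a) Each side of a box with range $[y,y']$ produces cuts $[x-r,x]\subset(y,y')$ with intensity $r^{-2}dx\,dr$.*

*(b) At a cut, $R^0$ is conditionally a Brownian box of height $r$. For $\varepsilon\le r/4$, the conditional probability that the other side of the parent has a fall whose range contains $[x-r+\varepsilon,x-\varepsilon]$ is at most $16\varepsilon^2/r^2$.*

*(c) The total weight of the descendants of any box is a martingale. Moreover,*
$$EM_r=h^q,\qquad EM_r^2\le Ch^{2q},\qquad EN_r\le(h/r)^q.$$

**Proof.** We use three classical facts due to Itô and Williams (Revuz & Yor, 1999, Chapters VII and XII).

- **(B1)** $Q_\ell$ is invariant under $X\mapsto\ell-X(T-\cdot)$, where $T$ is the duration. After hitting a positive level, the path is a Brownian motion conditioned to hit $\ell$ before $0$.
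- **(B2)** The excursions of Brownian motion below its running maximum form a Poisson process. The level $x$ of the maximum and the depth $r$ have intensity $r^{-2}dx\,dr$. Given its depth $r$, an excursion consists of two independent $Q_r$ paths placed back to back. The same description of shape applies to excursions from a fixed level.
- **(B3)** For Brownian motion started at or below $y$, the *first upcrossing* of $[y,y']$ runs from the last visit to $y$ before hitting $y'$ to that hitting time. It has law $Q_{y'-y}$ and is independent of the portions before and after it.

Let $Q_{\ell,r}$ be $Q_\ell$ conditioned to have all falls smaller than $r$. By (B1) and (B2), its excursions form the above Poisson process, restricted to levels $x<\ell$ and depths below $\min(x,r)$. The largest fall is the descent of the deepest excursion.

Given that this excursion has level $x$ and depth $r'$, the three parts are independent with laws $Q_{x,r'}$, $Q_{r',r'}=Q_{r'}$ and $Q_{\ell-x+r',r'}$. Indeed, the remaining excursions form the Poisson process restricted to depths below $r'$. The third part consists of a $Q_{r'}$ path followed by those excursions above level $x$, which is the Poisson description of $Q_{\ell-x+r',r'}$.

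Now cut the two original sides separately into *pieces*, cutting each piece when $r$ reaches the size of its largest fall. Use the filtration generated by the ordered lists of their ranges. By induction, the pieces at scale $r$ are conditionally independent, and one of height $\ell\ge r$ has law $Q_{\ell,r}$. Each piece produces cuts within its range with intensity $r^{-2}dx\,dr$, and there are no ties. For $r$ bounded away from zero, the number $K$ of pieces is dominated by a linear birth process, so it has all moments.

We claim that the two sides of each box are passages of two pieces, and that different boxes use different pairs of pieces. Suppose a piece is cut at a fall $(u,v)$ with range $[x-r,x]$. Consider a box side which is its passage through $[y,y']$.

- If $y'\le x$, the side lies in the first part of the piece.
- If $y\ge x-r$, it lies in the third part.
- Otherwise $[x-r,x]\subset(y,y')$. The foot of the side precedes $v$, its summit follows $u$, and neither lies in $[u,v]$. So the side contains the fall, the box is cut, and its three children use the three new pieces.

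The claim follows by induction, together with (a) and the bound on heights. In particular, $N_r\le K^2$, and one fall cuts at most $K$ boxes.

For (b), one side of $R^0$ is a new middle piece, with law $Q_r$. The other is the first upcrossing of $[x-r,x]$ by an independent piece with law $Q_{\ell,r}$. The largest fall of a path is the maximum of the largest falls before, during and after a first upcrossing. Here the falls during it are automatically smaller than $r$. So the conditionings in (B1) and in $Q_{\ell,r}$ involve only the outer portions, and (B3) gives the law $Q_r$.

A fall of the kind described in (b) requires an excursion with depth in $[r-2\varepsilon,r)$ and level in $[x-\varepsilon,x+\varepsilon]$. The expected number of these is at most $4\varepsilon^2/(r-2\varepsilon)^2\le16\varepsilon^2/r^2$.

For (c), scale so that $h=1$ and write $r=e^{-\tau}$. Let $U=\sum(\ell/r-1)$, summed over boxes. By (a), boxes are cut at total rate $2U$ in the time $\tau$. Cutting a box adds $2$ to $N$ and $2r$ to the total height, so it leaves $U$ unchanged. Also $dU/d\tau=N+U$. Hence $M=r^q(N+qU)$ has drift
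$$r^q\{-q(N+qU)+4U+q(N+U)\}=r^q(4+q-q^2)U=0.$$
The moments of $K$ make $M$ a true martingale. The same calculation applies to the descendants of one box. Thus $EM=1$ and $EN\le r^{-q}$.

Define $U'$ in the same way for pieces. Pieces are cut at total rate $U'$, so $M'=r^2(K+2U')$ is a martingale starting at $2$, with jumps $2r^2$. Therefore
$$\frac{d}{d\tau}EM'^2=4r^4EU'\le4e^{-2\tau},$$
and $EM'^2\le6$. A fall that cuts $\nu\le K$ boxes raises $M$ by $2r^q\nu$. It follows that
$$\frac{d}{d\tau}EM^2\le8r^{2q}E(KU)\le Cr^{q-2}E(M'M)\le Ce^{-(q-2)\tau}(EM^2)^{1/2}.$$
Since $q>2$, $EM^2$ is bounded. $\square$

An $\varepsilon$-path *traverses* a box during a time interval if it stays in the box, has a coordinate at its foot at one end of the interval, and has a coordinate at its summit at the other.

**Lemma A.2.** *There is $c_1>0$ such that, for $\varepsilon\le c_1h$, a Brownian box of height $h$ has the following property on an event of probability at least $c_1$: every $\varepsilon$-path traversing it makes at least $c_1(h/\varepsilon)^q$ steps.*

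We call the box *hard* on this event.

**Proof.** Suppose a traversed box with range $[y,y']$ is cut at a scale $r\ge4\varepsilon$. Say the fall $(u,v)$ lies on side 1 and has range $[x-r,x]$. Consider two conditions:

1. $y+\varepsilon<x-r$ and $x<y'-\varepsilon$;
2. side 2 has no fall whose range contains $[x-r+\varepsilon,x-\varepsilon]$.

We claim that under condition 1 the path traverses $R^-$ and $R^+$, and that under both conditions it also traverses $R^0$, all in non-overlapping subintervals.

Orient time so that the path starts with a coordinate at its foot. By condition 1, both heights start below $x-r$ and end above $x$. So the path starts in $R^-$ and ends in $R^+$. There is then an interval $[\alpha,\beta]$ during which $g_1$ runs from $u$ to $v$ within $[u,v]$. Some coordinate reaches its summit in $R^-$ no later than $\alpha$, and up to the first such time the path traverses $R^-$. Symmetrically, it traverses $R^+$ after $\beta$.

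Let $a$ and $b$ be the foot and summit of side 2 of $R^0$. The height of $g_2$ is at least $x-\varepsilon$ at time $\alpha$, and at most $x-r+\varepsilon$ at time $\beta$. By condition 2, $g_2(\alpha)$ lies after $a$ and $g_2(\beta)$ lies before $b$. Let $\alpha'$ be the last time in $[\alpha,\beta]$ at which $g_2=b$, or $\alpha$ if there is none. Let $\beta'$ be the first time in $[\alpha',\beta]$ at which $g_2=a$, or $\beta$ if there is none. The path traverses $R^0$ during $[\alpha',\beta']$. This proves the claim.

Take $h=1$ and run the construction down to $r_1=C_1\varepsilon$, where $C_1\ge4$. Discard all three children when condition 1 fails, and the middle child when condition 2 fails, together with their descendants. We bound the expected weight lost at scale $r_1$, using Lemma A.1 and the time $\tau=\log(1/r)$.

A box suffers a cut violating condition 1 at rate at most $4\varepsilon/r$. Its children weigh at most three times as much as it does, and weight is a martingale. These cuts contribute at most $12(\varepsilon/r)EM_r\,d\tau$.

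At any cut, the conditional expected loss from condition 2 is at most $C(\varepsilon/r)r^q$, by parts (b) and (c) and the Cauchy–Schwarz inequality. Boxes are cut at total rate $2U\le2r^{-q}M_r$. The total expected loss is therefore at most
$$C\int_0^{\log(1/r_1)}\varepsilon e^\tau\,d\tau\le C/C_1.$$

Fix $C_1$ so that this is at most $1/2$. The retained weight $W\le M_{r_1}$ has $EW\ge1/2$ and $EW^2\le C$. By the Paley–Zygmund inequality, $P(W\ge1/4)\ge c$.

By the claim and induction, all retained boxes are traversed in non-overlapping intervals. In one of height $\ell$, $X_1\circ g_1$ changes by at least $\ell-2\varepsilon\ge\ell/2$, which gives at least $\ell/r_1$ steps. The weight of that box is at most $qr_1^q\,\ell/r_1$. So the path makes at least $W/(qr_1^q)$ steps. $\square$

**Lemma A.3.** *There is $c_0>0$ with the following property. Let $X_1,X_2$ be independent two-sided Brownian motions, let $\varepsilon\le c_0w$, and let $k\ge1$ be an integer. With probability at least $1-2e^{-c_0k}$, at least $c_0(w/\varepsilon)^q$ steps are made by every $\varepsilon$-path such that*

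- *$|X_i|<w$ between $0$ and the starting point of $g_i$, for $i=1,2$; and*
- *$\max_i|X_i\circ g_i|$ reaches $(k+1)w$.*

**Proof.** The two halves of $X_1$ and of $X_2$ are four independent Brownian motions. For $1\le j\le k$, their first upcrossings of $[jw,(j+1)w]$ are independent with law $Q_w$. Pairing one from $X_1$ with one from $X_2$ gives four Brownian boxes. By two applications of Jensen's inequality, all four are hard with probability at least $c_1^4$.

Let $B_j$ be the event that all four are hard and that none of the motions visits $jw$ between first hitting $(j+1)w-\varepsilon$ and first hitting $(j+1)w$. For small $c_0$,
$$P(B_j)\ge c_1^4-4\varepsilon/w\ge c_1^4/2.$$
The $B_j$ are independent by the strong Markov property. So one of them occurs with probability at least $1-e^{-c_0k}$.

Suppose $B_j$ occurs and one of the two heights reaches $(k+1)w$. Stop when a height first equals $(j+1)w$. That coordinate is at the summit of one of its two upcrossings. The other has height at least $(j+1)w-\varepsilon$, and has passed neither of its summits. By the definition of $B_j$, it also lies in one of its upcrossings.

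The path started outside this box. Followed backwards, it stays in the box until a coordinate reaches its foot. So it traverses a hard box. Apply the same argument to $-X_1,-X_2$ for paths reaching $-(k+1)w$. $\square$

**Proof of Theorem 3.2.** For dyadic $h$, take the first excursion of $m$ above $m(1/2)$, after time $1/2$, with height in $[h,2h]$. Such excursions arrive at a rate proportional to $1/h$ in local time. By Borel–Cantelli, this excursion lies in $[1/2,3/4]$ for all small $h$. By (B2), given its height, its two halves form a Brownian box. The summit corner lies on the diagonal.

Let $\varepsilon\le h$ be dyadic and $N=N_\varepsilon$. List the corners of the chain at scale $\varepsilon$, from the summit to the foot and back, as $z_0,\dots,z_{2N}$. By (P1), the coordinates of $z_N$ differ by
$$\Delta\ge ch^2/\log(1/h).\tag{3}$$
By (P2), the sides of a box at scale $r$ have length at most $d_r=Cr^2\log(1/r)$. By (P1), boxes at scale $\varepsilon$ then have height at most $a_\varepsilon=C\varepsilon L$. Put
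$$T(h,\varepsilon)=\sum_{r\text{ dyadic},\ \varepsilon\le r\le h}N_r\{r^2\log(1/r)\}^p.$$

We first turn the chain into members of $\mathbb G$. Use the maximum norm in the plane. Let $V_k$ be the largest value of $\sum_l|z_{i_l}-z_{i_{l-1}}|^p$ over increasing index sequences from $0$ to $k$. Then $|z_k-z_i|^p\le V_k-V_i$ for $i<k$.

An increment larger than $d_r$ must straddle a corner of the chain at scale $r$, so a sequence has at most $2N_r$ such increments. It has at most $2N$ increments in all, and none exceeds $d_{2h}$. Summing over dyadic sizes gives $V_{2N}\le CT(h,\varepsilon)$.

Fix $\Lambda\ge0$, and put
$$b=d_\varepsilon^p,\qquad\theta_k=V_k+k(2\Lambda+1)b.$$
Call the first $(2\Lambda+1)b$ units of $[\theta_{k-1},\theta_k]$ the $k$th *window*. Choose any delays $\zeta_{k,i}\in[-\Lambda,\Lambda]$. Coordinate $i$ waits at its value in $z_{k-1}$ until time $\theta_{k-1}+(\Lambda+\zeta_{k,i})b$. It then moves linearly to its value in $z_k$ in time $b$, and waits until $\theta_k$.

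Each coordinate has $\gamma$-Hölder constant at most $1$ within each $[\theta_{k-1},\theta_k]$, and also on the set $\{\theta_k\}$. So its constant is at most $3$ overall. The loop lasts at most $C(\Lambda+1)T(h,\varepsilon)$.

Choose $\eta\in(0,1)$ with $(1-\eta)^{-1}<A$. Consider the map that rises from $0$ to $1$ with slope $(1-\eta)^{-1}$, except for a pause of length $\eta$ at the common coordinate of $z_0$. Slow the loop by a constant factor, so that its Hölder constant is at most $A-(1-\eta)^{-1}$, and insert a rest of length $\eta/2$ at $z_N$.

If $(\Lambda+1)T(h,\varepsilon)$ is small enough, the loop fits into the pause. For all choices of delays we obtain $G_1,G_2\in\mathbb G$ such that
$$\|m\circ G_1-m\circ G_2\|\le a_\varepsilon,\qquad(G_1,G_2)=z_N\text{ on an interval of length }\eta/2.\tag{4}$$
That interval does not depend on the delays. The inequality holds because the pair is always on the diagonal or in a box at scale $\varepsilon$.

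(a) Here $2p>q$. Lemma A.1 gives $EN_r\le(2h/r)^q$, and hence
$$E\sup_\varepsilon T(h,\varepsilon)\le C\{h^2\log(1/h)\}^p.$$
This is summable over dyadic $h$, so the supremum tends to zero almost surely. Fix a small $h$, take $\Lambda=0$, and let $\varepsilon\to0$. By compactness of $\mathbb G$, (3) and (4) yield the required pair.

(b) Here $2p<q$, so $ET(h,\varepsilon)\le Ch^q\varepsilon^{2p-q}L^p$. Take dyadic $h$ within a factor two of $\varepsilon^{\kappa/2}L^{-2}$. Then $ET\le CL^{p-2q}\le CL^{-3}$. Thus $E(LT)$ is summable over dyadic $\varepsilon$, and $LT\to0$ almost surely. For all small dyadic $\varepsilon$, the construction therefore works with $\Lambda=20L$, and
$$\Delta\ge c\varepsilon^\kappa L^{-5}.\tag{5}$$
Choose $\varepsilon$ of order $\delta/\log(1/\delta)$ with $a_\varepsilon\le\delta$. Since $5+\kappa<6$, the result follows. $\square$

**Proof of Theorem 3.3.** By Chernoff's bound, with probability tending to one, every bin contains at least $cn$ times its width in observations. Assumption 3 and a union bound then control all the averaged errors, and (P1) controls the biases. Uniformly over $\mathbb G$ and $\mathcal E$, with probability tending to one,
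$$\|\hat m-m\|+\|\hat H-m\circ g_0\|\le\delta_n:=Cn^{-\gamma/(2\gamma+2)}(\log n)^{1/2}.$$
Some $g\in\mathbb G_n$ is within $1/n$ of $g_0$, and by (P1) it satisfies $\|m\circ g-m\circ g_0\|\le\delta_n$. So the minimum in (2) is at most $2\delta_n$, and $\|m\circ\hat g_n-m\circ g_0\|\le3\delta_n$. Both assertions follow from Theorem 3.1. $\square$

**Proof of Theorem 3.4.** Use the construction for Theorem 3.2(b), with $\Lambda=20L$. We choose random delays that make the two expected curves almost equal.

Fix $k$, and let $y_{k-1},y_k$ be the values of $m$ at the corners $z_{k-1},z_k$. After a fraction $u$ of its linear move, coordinate $i$ has height $y_{k-1}+(y_k-y_{k-1})F_i(u)$, where $0\le F_i\le1$. Extend $F_i$ by $0$ on the left and $1$ on the right. Then $F_i=1_{[0,\infty)}+\phi_i$, where $|\phi_i|\le1$ and $\phi_i$ vanishes outside $[0,1]$.

Let $\pi(u)=e^{-|u|/2}/4$, with derivative $\dot\pi$, and set
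$$\pi_1=\pi+\dot\pi*\phi_2,\qquad\pi_2=\pi+\dot\pi*\phi_1.$$
We have $|\dot\pi*\phi_i|\le\frac12e^{1/2}\pi<\pi$ and $\int\dot\pi=0$. So $\pi_1,\pi_2$ are probability densities bounded by $2\pi$. Also
$$F_1*\pi_1=1_{[0,\infty)}*\pi+\pi*(\phi_1+\phi_2)+\dot\pi*\phi_1*\phi_2=F_2*\pi_2.\tag{6}$$
Draw $\zeta_{k,i}$ from $\pi_i$, independently over $k$ and $i$, and clip it to $[-\Lambda,\Lambda]$. Each delay is clipped with probability at most $2\varepsilon^{10}$.

Condition on the time points, and write
$$\big(m(G_i(s_j))\big)_{j\le n_2}=\mu_i+Z_i,\qquad EZ_i=0,$$
with $\mu_i$ non-random. By (6), $|\mu_1-\mu_2|\le Cn^{1/2}\varepsilon^{10}$ in Euclidean norm. The vectors $Z_1,Z_2$ are independent. Their entries are bounded by $a_\varepsilon$ and vanish outside the windows, and the blocks belonging to different windows are independent.

For both choices of $\varepsilon$ below, $\varepsilon\le n^{-1/5}$ and $nb$ exceeds a positive power of $n$. Hence $|\mu_1-\mu_2|\to0$. By Chernoff's bound, with probability tending to one, every window contains at most
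$$\nu=Cn\varepsilon^{2p}L^{p+1}$$
of the $s_j$. We work on this event, and use independent Gaussian errors on its complement.

(a) Take dyadic $\varepsilon$ of order $n^{-1/(2+2p)}(\log n)^{-2}$. Then $a_\varepsilon^2\nu\le Cn\varepsilon^{2+2p}L^{p+3}\to0$. Hoeffding's lemma and the Cauchy–Schwarz inequality, applied in each window, give
$$E\exp\langle\lambda,Z_i\rangle\le\exp(a_\varepsilon^2\nu|\lambda|^2/2).\tag{7}$$

We hide each random curve in the errors of the other hypothesis, an idea in the spirit of Wang et al. (2008). Under hypothesis $i$, let $g_0=G_i$, and let the second data set have errors $Z_{3-i}+Z$. Here $Z$ and the errors of the first data set are independent of everything else, with independent $N(0,\sigma^2/2)$ entries.

The errors are independent of $g_0$, and by (7) their law lies in $\mathcal E$ for large $n$. The second data vector equals
$$\mu_i+Z_1+Z_2+Z.$$
The total variation distance between the two hypotheses is therefore at most $C|\mu_1-\mu_2|+o(1)$, which tends to zero.

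By (4), an estimate within $L^1$ distance less than $\eta\Delta/4$ of $g_0$ identifies the hypothesis. So under one of the hypotheses, and hence for some $g_0\in\mathbb G$, the loss is at least $\eta\Delta/4$ with probability at least $1/2-o(1)$. By (5),
$$\Delta\ge cn^{-\kappa/(2+2p)}(\log n)^{-5-2\kappa}.$$
Since $\kappa/(2+2p)=(\gamma-\gamma_*)/(\gamma+1)$ and $2\kappa<1$, part (a) follows.

(b) Take dyadic $\varepsilon$ of order $n^{-1/(2+p)}(\log n)^{-2}$. Under hypothesis $i$, let $g_0=G_i$, with independent $N(0,\sigma^2)$ errors. We compare the law of the second data vector with $N(\mu_i,\sigma^2I)$ by the second moment method (Ingster & Suslina, 2003).

Let $\tilde Z_i$ be an independent copy of $Z_i$, and let $\nu_k\le\nu$ be the number of observations in window $k$. The contributions of the windows to $\langle Z_i,\tilde Z_i\rangle$ are independent, centred and bounded by $a_\varepsilon^2\nu_k$. Since $\sum_k\nu_k^2\le n\nu$, Hoeffding's lemma gives
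$$1+\chi^2=E\exp\big(\langle Z_i,\tilde Z_i\rangle/\sigma^2\big)\le\exp\{n\nu a_\varepsilon^4/(2\sigma^4)\}.$$
Here $n\nu a_\varepsilon^4\le Cn^2\varepsilon^{4+2p}L^{p+5}\to0$. As $|\mu_1-\mu_2|\to0$, the total variation distance between the two hypotheses again tends to zero. We conclude as in (a), now with the exponent $\kappa/(2+p)=2(\gamma-\gamma_*)/(2\gamma+1)$. $\square$
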